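# When the three types of Levitin–Polyak well-posedness coincide for constrained convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Yang introduced three types of (generalized) Levitin–Polyak well-posedness. They showed that the types coincide for convex problems with finitely many variables and the ordering cone $R^l_+$. We determine all Banach objective spaces $Y$ and proper solid closed convex cones $C$ for which the types coincide on all regular convex problems with a Banach decision space. Regularity holds for the ordinary types if the objective is cone-convex on the whole space, and for the generalized types under Slater's condition. Types I and III coincide if and only if $Y$ is finite dimensional. Types II and III coincide if and only if $Y$ is finite dimensional or $C$ is a half-space. Types I and II coincide if and only if $Y$ is reflexive, $C$ has a bounded base modulo a finite dimensional lineality space, and $C$ has a compactness property related to midpoint local uniform rotundity. For finite dimensional $Y$, convexity can be replaced by connectedness of level sets in a metric space. An application to penalty methods for convex problems is given.

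**Keywords** Constrained vector optimization · (generalized) Levitin–Polyak well-posedness · Ordering cone · Reflexivity · Penalty methods

## 1 Introduction

Well-posedness requires approximate solutions of an optimization problem to approach exact ones. The notion is due to Tykhonov [18]. Levitin and Polyak [12] allowed the approximate solutions to be slightly infeasible, and Konsulova and Revalski [10] treated convex scalar problems with explicit constraints. Huang and Yang [7] extended the theory to constrained vector problems, where approximate optimality can be measured in three natural ways. We ask when the three measures lead to the same notion.

Let $X$ and $Z$ be metric spaces and $Y$ a real normed space with dual $Y'$. Let $C\ne Y$ be a closed convex cone in $Y$, not necessarily pointed, and fix $e\in\operatorname{int}C$. We write $y_1\le y_2$ for $y_2-y_1\in C$. Given closed sets $X_1\subset X$, $K\subset Z$ and continuous maps $f:X\to Y$, $g:X\to Z$, the problem is

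$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in X_1,\ g(x)\in K.$$

Its feasible set is denoted by $X_0$. The set $V$ of infimal points consists of those $v\in\operatorname{cl}f(X_0)$ for which no $x\in X_0$ satisfies $v-f(x)\in\operatorname{int}C$. (The opposite sign in the definition in [7] is a misprint.) The weakly efficient set is $X^*=\{x\in X_0:f(x)\in V\}$. As in [7], $V\neq\emptyset$ is a standing assumption. We write $d_A$ for the distance to a set $A$.

Put
$$\xi(y)=\min\{t:y\le te\},\qquad B=\{\lambda\in Y':\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
The following facts are standard (see, e.g. [14]). The function $\xi$ is sublinear, Lipschitz and monotone, and $\xi(y+te)=\xi(y)+t$. We have $\xi(y)\le0$ exactly on $-C$, and $\xi(y)<0$ exactly on $-\operatorname{int}C$. The set $B$ is bounded, and $\xi(y)=\max_{\lambda\in B}\lambda(y)$.

The *residual* $\rho$ is one of the two functions $d_{X_0}$ and $d_K\circ g$.

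**Definition 1.1** ([7]) A sequence $\{x_k\}\subset X_1$ with $\rho(x_k)\to0$ is a minimizing sequence

- of type I if $d_V(f(x_k))\to0$;
- of type II if $f(x_k)\le v_k+\epsilon_ke$ for some $v_k\in V$ and $0<\epsilon_k\to0$;
- of type III if $\liminf_k\inf_{v\in V}\xi(v-f(x_k))\ge0$.

(VP) is *well-posed* of a given type if $X^*\ne\emptyset$ and each minimizing sequence of that type has a subsequence converging to a point of $X^*$.

The choice $\rho=d_{X_0}$ gives Levitin–Polyak (LP) well-posedness, and $\rho=d_K\circ g$ gives LP well-posedness in the generalized sense. Unless it is specified, $\rho$ is either one, fixed throughout a statement.

**Definition 1.2** (VP) has *property* (T) if $X^*\neq\emptyset$ and each sequence $\{x_k\}\subset X_0$ with $d_V(f(x_k))\to0$ has a subsequence converging to a point of $X^*$.

**Remark 1** For well-posedness, III $\Rightarrow$ II $\Rightarrow$ I $\Rightarrow$ (T). Property (T) implies that $X^*$ is nonempty and compact and that $V=f(X^*)$.

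Huang and Yang [7, Theorems 2.9, 2.10 and Remark 2] proved that all six notions are equivalent to nonemptiness and compactness of $X^*$ when the problem is convex, $X$ is finite dimensional, $C=R^l_+$ and $K$ is a solid cone. In [8] they obtained the equivalence with generalized type I well-posedness for general ordering cones, still with $X$ finite dimensional. They also gave sufficient conditions for that type in Banach spaces. Huang and Yao [9] considered set-valued objectives on finite dimensional spaces. Deng [6] related well-posedness of convex vector problems to that of scalar problems. Quasiconvex problems are studied in [5, 11], and other well-posedness notions are compared in [16].

In infinite dimensions, compactness of $X^*$ does not imply well-posedness even for scalar convex problems. The equivalence of the types, however, can survive, and our main result (Theorem 3.1) says exactly when. Fix a Banach space $Y$ and the cone $C$, and consider all convex problems on Banach spaces that are regular in the sense of Definition 2.1. Then:

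1. Types I and II coincide if and only if the conditions (C1) and (C2) of Sect. 3 hold. These force $Y$ to be reflexive.
2. Types II and III coincide if and only if $\dim Y<\infty$ or $C$ is a half-space.
3. Types I and III coincide if and only if $\dim Y<\infty$.

Thus, for regular problems with finitely many objectives, no restriction on $\dim X$ is needed. For the cone $\{(t,u):t\ge\|u\|\}$ over a strictly convex Banach space, types I and II coincide precisely when that space is reflexive and midpoint locally uniformly rotund. We are not aware of earlier necessary and sufficient conditions for any of the three equivalences. The decision space varies in these statements: the counterexamples are built on $Y$ or a closed subspace of it, and we do not classify individual pairs of infinite dimensional spaces $X,Y$.

Section 2 gives a local criterion for type III well-posedness and derives the finite dimensional results from it. Section 3 contains the classification. Section 4 deals with penalty methods.

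## 2 Criteria for (generalized) LP well-posedness

Define
$$\sigma(y)=\inf_{x\in X_0}\xi(f(x)-y),\qquad y\in Y.$$
The function $-\sigma\circ f$ is a variant of the merit function of Liu, Ng and Yang [13]. Since $\sigma$ vanishes on $V\ne\emptyset$, it is finite and Lipschitz. It is nonincreasing, and
$$\sigma(y+te)=\sigma(y)-t,\qquad \sigma(y)\le\inf_{v\in V}\xi(v-y).\tag{1}$$
Moreover, $V=\{y\in\operatorname{cl}f(X_0):\sigma(y)\ge0\}$. In particular,
$$y\in\operatorname{cl}f(X_0),\quad y\le v\in V\quad\Longrightarrow\quad y\in V.\tag{2}$$

Call $\{x_k\}\subset X_1$ *almost efficient* if $\rho(x_k)\to0$ and $\liminf_k\sigma(f(x_k))\ge0$. Such a sequence is a type III minimizing sequence by (1), and its cluster points belong to $X^*$.

We use two assumptions.

**Assumption 2.1** For all $y\in Y$ and $\epsilon>0$, the set $\Lambda(y,\epsilon)=\{x\in X_1:f(x)\le y,\ \rho(x)\le\epsilon\}$ is connected or empty.

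**Assumption 2.2** $X$ and $Y$ are Banach spaces, $Z$ is a normed space, $X_1$ is convex and $K$ is a convex cone. For $x,x'\in X_1$ and $0<t<1$,
$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x'),\qquad g(tx+(1-t)x')\in tg(x)+(1-t)g(x')+K.$$

Under Assumption 2.2 we call (VP) *convex*. Both residuals are then convex on $X_1$, so Assumption 2.1 holds.

Step 1 of the next proof is a vector form of the familiar way of trapping level sets of a quasiconvex function (cf. [2]).

**Theorem 2.1** *Let Assumption 2.1 hold. Then (VP) is type III well-posed if and only if $X^*$ is nonempty and compact and has a neighbourhood $U$ in which every almost efficient sequence has a convergent subsequence. In that case,*
$$\sigma(y)=\min_{x\in X^*}\xi(f(x)-y),\qquad\forall y\in Y.\tag{3}$$

*Proof* For necessity, take $U=X$. For sufficiency, choose $\delta_0>0$ with $\{x:d_{X^*}(x)\le\delta_0\}\subset U$.

*Step 1.* For each $\delta\in(0,\delta_0]$ there is $\epsilon>0$ such that
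$$\sigma(y)\ge-\epsilon,\quad \Lambda(y,\epsilon)\cap X^*\ne\emptyset\quad\Longrightarrow\quad d_{X^*}<\delta\ \text{ on }\Lambda(y,\epsilon).\tag{4}$$
Otherwise (4) fails for $\epsilon=1/k$ at some $y_k$. By connectedness there is $z_k\in\Lambda(y_k,1/k)$ with $d_{X^*}(z_k)=\delta$. Since $\sigma(f(z_k))\ge\sigma(y_k)\ge-1/k$, the sequence $\{z_k\}\subset U$ is almost efficient. It therefore has a cluster point in $X^*$, which is impossible.

*Step 2.* Let $\sigma^*(y)$ be the right-hand side of (3). The function $\sigma^*-\sigma$ is continuous, nonnegative, invariant under translation along $e$, and zero on $f(X^*)$. Let $\epsilon_0$ correspond to $\delta_0$ in (4), and suppose that $\sigma^*(y)-\sigma(y)\le\epsilon_0$. After a translation, $\sigma(y)=0$. Then $\Lambda(y+\epsilon_0e,\epsilon_0)$ meets $X^*$, so it lies in $U$ by (4).

Choose $x_k\in X_0$ with $f(x_k)\le y+(\epsilon_0/k)e$. This sequence is almost efficient and lies in $U$. A cluster point $\bar x\in X^*$ satisfies $f(\bar x)\le y$, whence $\sigma^*(y)=0$. Thus $\sigma^*-\sigma$ takes no value in $(0,\epsilon_0]$. As $Y$ is connected, (3) follows.

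*Step 3.* Let $\{x_k\}$ be a type III minimizing sequence. By (3) and $f(X^*)\subset V$, it is almost efficient. Put $y_k=f(x_k)+\max\{\sigma(f(x_k)),0\}e$. Then $\sigma(y_k)\le0$ and $\sigma(y_k)\to0$. Given $\delta\in(0,\delta_0]$, take $\epsilon$ from (4). The set $\Lambda(y_k,\epsilon)$ meets $X^*$ by (3), and it contains $x_k$ for large $k$. Hence $d_{X^*}(x_k)<\delta$ for large $k$. Compactness of $X^*$ completes the proof. □

If $X_1$ is locally compact, we can choose $U$ with $U\cap X_1$ relatively compact. This gives the following corollary, which contains [7, Theorems 2.9 and 2.10].

**Corollary 2.1** *Let Assumption 2.1 hold and let $X_1$ be locally compact. Then each type of well-posedness is equivalent to nonemptiness and compactness of $X^*$.*

Without local compactness, we need a way to pass from nearly feasible points to feasible ones.

**Definition 2.1** (VP) is *regular* (for $\rho$) if each $\bar x\in X^*$ has a neighbourhood $U$ with the following property. Whenever $z_k\in X_1\cap U$ and $\rho(z_k)\to0$, there are $z_k'\in X_0$ and $0\le t_k\to0$ such that the distance from $z_k$ to $z_k'$ tends to $0$ and $f(z_k')\le f(z_k)+t_ke$.

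**Lemma 2.1** *(VP) is regular in each of the following cases:*

1. *$X_1=X_0$;*
2. *$\rho=d_{X_0}$, and either $f$ is locally uniformly continuous on $X_1$, or $X$ is a normed space and $f$ is $C$-convex on $X$;*
3. *$\rho=d_K\circ g$, (VP) is convex, and Slater's condition holds: $g(\hat x)\in\operatorname{int}K$ for some $\hat x\in X_1$.*

*Proof* Case 1 is trivial. In case 2, take any $z_k'\in X_0$ whose distance to $z_k$ tends to $0$. The uniformly continuous case is then clear. If $f$ is $C$-convex on $X$, the convex functions $\lambda\circ f$, $\lambda\in B$, are uniformly bounded on a ball about $\bar x$. They are therefore equi-Lipschitz on a smaller ball, and $\xi(f(z_k')-f(z_k))\to0$.

For case 3 we use Robinson's argument [17]. Let $U$ be a ball on which $f$ is bounded, and let $K$ contain the closed ball of radius $\gamma>0$ about $g(\hat x)$. Write $g(z_k)\in K+b_k$ with $b_k\to0$. For large $k$, put $s_k=\|b_k\|/\gamma<1$ and $z_k'=(1-s_k)z_k+s_k\hat x$. Then
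$$g(z_k')\in K+(1-s_k)b_k+s_kg(\hat x)\subset K,\qquad f(z_k')\le f(z_k)+s_k\big(f(\hat x)-f(z_k)\big).$$
Since $s_k\to0$ and $\{z_k\}$, $\{f(z_k)\}$ are bounded, the assertion follows. □

**Theorem 2.2** *Let Assumption 2.1 hold, let (VP) be regular, and let $\dim Y<\infty$. Then each of the three types of well-posedness is equivalent to property* (T).

*Proof* Assume (T). Cover $X^*$ by finitely many open balls $U_i$, each having the property in Definition 2.1, such that $f$ is bounded on the concentric balls of twice the radius. An almost efficient sequence in $\bigcup_iU_i$ has a subsequence $\{z_k\}$ in a single $U_i$. The corresponding points $z_k'\in X_0$ satisfy $\sigma(f(z_k'))\ge\sigma(f(z_k))-t_k$, and $\{f(z_k')\}$ is bounded. Along a subsequence, $f(z_k')\to y$ with $\sigma(y)\ge0$, so $y\in V$. By (T), $\{z_k'\}$ has a convergent subsequence, and hence so does $\{z_k\}$. Now apply Theorem 2.1 and Remark 1. □

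**Remark 2** Property (T) does not involve $\rho$. Hence all six notions of [7] agree for a convex problem on any Banach space, provided that $\dim Y<\infty$, $f$ is $C$-convex on $X$ and Slater's condition holds.

## 3 Relations among the three types of (generalized) LP well-posedness

In this section $Y$ is a Banach space, $L=C\cap(-C)$, and $\partial C$ is the boundary of $C$. We consider two conditions.

**(C1)** $Y$ is reflexive, $\dim L<\infty$, and there is $\kappa\in Y'$ with $\kappa(c)\ge d_L(c)$ for all $c\in C$.

**(C2)** If $c\in\partial C$, $0\le\epsilon_k\to0$, and $\{y_k\}$ is a bounded sequence with $-\epsilon_ke\le y_k\le c+\epsilon_ke$, then $\{y_k\}$ has a convergent subsequence.

The last part of (C1) says that the image of $C$ in $Y/L$ has a bounded base. Under (C1), $\kappa>0$ on $\operatorname{int}C$, and
$$\{c_k\}\subset C\text{ bounded},\quad\limsup_k\kappa(c_k)\le0\quad\Longrightarrow\quad\{c_k\}\text{ has a convergent subsequence}.\tag{5}$$

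We first show that (C1) and (C2) make types I and II equivalent. Note that $X$ need not be reflexive.

**Lemma 3.1** *Let (VP) be convex and let* (C1) *hold. Let $D\subset X_0$ be convex with $f(D)$ bounded, put $P=\operatorname{cl}(f(D)+C)$, and let $y\in P$. Then there is $w\in\operatorname{cl}f(D)$ such that $w\le y$ and $\kappa(w)\le\kappa(p)$ for all $p\in P$ with $p\le y$.*

*Proof* The set $P$ is closed and convex, hence weakly closed. Also, $p+te\in f(D)+C$ whenever $p\in P$ and $t>0$. Let $m$ be the infimum of $\kappa$ on $P\cap(y-C)$, which is finite. Choose $p_k$ in this set with $\kappa(p_k)\to m$, and $x_k\in D$ with $f(x_k)\le p_k+e/k$. A subsequence of $\{f(x_k)\}$ converges weakly to some $p\in P$ with $p\le y$ and $\kappa(p)\le m$.

Next choose $x_k'\in D$ with $c_k=p+e/k-f(x_k')\in C$. Along a subsequence, $f(x_k')\rightharpoonup w\in P$ with $w\le p$. Then $m\le\kappa(w)\le\kappa(p)\le m$, so $\kappa(c_k)\to0$. By (5), a subsequence of $\{f(x_k')\}$ converges to $w$ in norm. □

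The conclusion of the next proposition is the inf-external stability that is assumed in [7, Theorems 2.7 and 2.8].

**Proposition 3.1** *Let (VP) be convex with property* (T), *and let* (C1) *hold. Then $f(X_0)\subset V+C$.*

*Proof* Fix $\lambda_0\in B$ and $t>0$, and put $\lambda=\lambda_0+t\kappa$. Let $v$ minimize $\lambda$ on the compact set $V=f(X^*)$. The main task is to show that
$$\lambda(f(x))\ge\lambda(v),\qquad\forall x\in X_0.\tag{6}$$

By (2), the nonempty closed convex set $S=\{x\in X_0:f(x)\le v\}$ lies in $X^*$, so it is compact. Choose $\delta>0$ such that $f$ is bounded on the convex set $D=\{x\in X_0:d_S(x)\le\delta\}$, and let $P=\operatorname{cl}(f(D)+C)$. Apply Lemma 3.1 with $y=v$. The resulting point $w$ lies in $V$ by (2), so $0\le t\kappa(v-w)\le\lambda(v-w)\le0$. Consequently,
$$\kappa(p)\ge\kappa(v)\quad\text{for all }p\in P\text{ with }p\le v.\tag{7}$$

We claim that, for some $\epsilon>0$,
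$$\{x\in X_0:f(x)\le v+\epsilon e\}\subset D.\tag{8}$$
The sets on the left are convex and contain $S$. So if (8) fails for every $\epsilon$, there are $z_k\in X_0$ with $d_S(z_k)=\delta$ and $c_k=v+e/k-f(z_k)\in C$. Along a subsequence, $f(z_k)\rightharpoonup p\in P$ with $p\le v$. By (7), $\lim_k\kappa(c_k)\le0$. By (5) we may assume that $f(z_k)\to p$ in norm, and then $p\in V$ by (2). Property (T) gives a cluster point of $\{z_k\}$ with value $p\le v$. This point belongs to $S$, contrary to $d_S(z_k)=\delta$. So (8) holds.

Suppose that (6) fails at $x$. Take $s\in X^*$ with $f(s)=v$. A point $x'\ne s$ of the segment $[s,x]$ that is close enough to $s$ satisfies $f(x')\le v+\epsilon e$ and $\lambda(f(x'))<\lambda(v)$. In particular, $x'\in D$. Let $w$ be given by Lemma 3.1 for $y=f(x')$. If $w-f(x'')\in\operatorname{int}C$ for some $x''\in X_0$, then $x''\in D$ by (8), $f(x'')\le y$ and $\kappa(f(x''))<\kappa(w)$. This contradicts the choice of $w$. Hence $w\in V$. But $\lambda(w)<\lambda(v)$, contrary to the choice of $v$. This proves (6).

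Letting $t\downarrow0$ in (6), we obtain $\lambda_0(f(x))\ge\min_V\lambda_0$ for all $x\in X_0$ and $\lambda_0\in B$. The closed convex hull $Q\subset X_0$ of $X^*$ is compact, so $f(Q)+C$ is closed and convex. Any nonzero functional bounded below on this set is a positive multiple of an element of $B$. By separation, $f(X_0)\subset f(Q)+C$.

Finally, given $x\in X_0$, let $q$ minimize $\xi(f(\cdot)-f(x))$ on $Q$. By the inclusion just proved, $q$ also minimizes this function on $X_0$. Hence $q\in X^*$ and $f(q)\le f(x)$. □

**Proposition 3.2** *Let (VP) be convex and regular, and let* (C1) *and* (C2) *hold. Then property* (T) *implies type II well-posedness.*

*Proof* Let $\{x_k\}$ be a type II minimizing sequence. Since $V=f(X^*)$ is compact, we may pass to a subsequence and change $\epsilon_k$ so that
$$\rho(x_k)\to0,\qquad f(x_k)\le v+\epsilon_ke,\qquad\epsilon_k\to0,\tag{9}$$
where $v=f(s)$ and $s\in X^*$. By convexity, (9) remains true if each $x_k$ is replaced by a point of $[s,x_k]$.

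Suppose first that $\{x_k\}$ is bounded. For a small fixed $\tau>0$, Definition 2.1 applies to $z_k=s+\tau(x_k-s)$. It yields $z_k'\in X_0$ such that $z_k'-z_k\to0$, $\{f(z_k')\}$ is bounded, and $f(z_k')\le v+\epsilon_k'e$ with $\epsilon_k'\to0$. By Proposition 3.1, $f(z_k')\ge w_k$ for some $w_k\in V$. We may assume that $w_k\to w\in V$. Then $c=v-w\in C$, and $c\notin\operatorname{int}C$ because $v\in V$ and $w\in f(X_0)$. Moreover,
$$-\epsilon_k''e\le f(z_k')-w\le c+\epsilon_k''e$$
for some $0\le\epsilon_k''\to0$. By (C2), a subsequence of $\{f(z_k')\}$ converges, and its limit lies in $V$ by (2). By (T), $\{z_k'\}$ has a convergent subsequence, and hence so does $\{x_k\}$. The limit belongs to $X^*$ by (9) and (2).

If $\{x_k\}$ were unbounded, we could choose, along a subsequence, points of $[s,x_k]$ at distance $1+\operatorname{diam}X^*$ from $s$. They would form a bounded sequence satisfying (9) with no cluster point in $X^*$. This contradicts the first case. □

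We turn to necessity. For a nonempty closed convex set $A\subset Y$, let $(\mathrm P_A)$ be the problem with $X=Y$, $X_1=A$, $f(y)=y$, $Z=R$, $K=R_+$ and $g\equiv1$. It is convex and regular, and both residuals vanish on $A$. Here $X^*=V$ is the set $W(A)$ of weakly minimal points of $A$. Thus $(\mathrm P_A)$ is type I well-posed exactly when $W(A)$ is nonempty and compact.

We recall some facts on basic sequences [1, Chap. 1]. Every infinite dimensional Banach space contains a normalized basic sequence. Such a sequence has no convergent subsequence, and it is weakly null if the space is reflexive. Its coefficient functionals $\theta_n$ are uniformly bounded and tend to zero pointwise on its closed span.

**Lemma 3.2** *Suppose that $C$ contains a normalized basic sequence $\{c_n\}$ with $\lambda(c_n)\to0$ for some $\lambda\in B$. Then there is a closed convex set $A$ such that $W(A)=\{0\}$ and $(\mathrm P_A)$ is not type II well-posed.*

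*Proof* The closed spans of the tails of $\{c_n\}$ intersect in $\{0\}$. Passing to a subsequence, we may therefore assume that $e$ is not in the closed span $E$ of $\{c_n\}$, and that $\lambda(c_n)\le4^{-n}$. For $u\in E$ put
$$h(u)=\sum_{n\ge1}2^{-n}\max\{\theta_n(u)-\theta_{n+1}(u),0\},$$
and let
$$A=\{te-u:\ u\in E,\ \theta_n(u)\ge0\ \forall n,\ t\ge\lambda(u)+h(u)\}.$$
The function $h$ is continuous and convex, and $e\notin E$, so $A$ is closed and convex. Since $\lambda\ge0$ on $A$, we have $0\in W(A)$. The points $te$ with $t>0$ are not in $W(A)$.

Let $a=te-u\in A$ with $u\ne0$. The numbers $\theta_n(u)$ are nonnegative, not all zero, and tend to zero. Hence $s=\theta_n(u)-\theta_{n+1}(u)>0$ for some $n$. For $u'=u+sc_{n+1}$ we have
$$h(u')\le h(u)-2^{-n}s+2^{-n-1}s,\qquad\lambda(u')\le\lambda(u)+4^{-n-1}s.$$
So $a'=(t-\gamma)e-u'\in A$ for $\gamma=(2^{-n-1}-4^{-n-1})s>0$. As $a-a'=\gamma e+sc_{n+1}\in\operatorname{int}C$, we get $a\notin W(A)$. Therefore $W(A)=\{0\}$.

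The points $a_n=(\lambda(c_n)+2^{-n})e-c_n$ belong to $A$ and satisfy $a_n\le(4^{-n}+2^{-n})e$. They form a type II minimizing sequence with no convergent subsequence. □

The next lemma is close in spirit to the characterizations of reflexivity by cones in [3, 4]. It rests on two classical theorems.

- *Kadec–Pełczyński* [1, Theorem 1.5.6]. A set of unit vectors in a Banach space contains no basic sequence if and only if its weak closure is weakly compact and does not contain $0$.
- *James* [15, Sect. 2.9]. A bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.

**Lemma 3.3** *If $C$ contains no sequence as in Lemma 3.2, then* (C1) *holds.*

*Proof* The Kadec–Pełczyński and Eberlein–Šmulian theorems give the following property.

(W) If $c_k\in C$ are unit vectors and $\lambda(c_k)\to0$ for some $\lambda\in B$, then a subsequence of $\{c_k\}$ converges weakly to a nonzero vector.

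Every $\lambda\in B$ vanishes on $L$. So $L$ contains no normalized basic sequence, and $\dim L<\infty$. Since $e\notin L$, there is a closed complement $Y_1$ of $L$ containing $e$. The cone $C_1=C\cap Y_1$ is pointed, and $C=C_1+L$.

Let $Y_0$ be a separable closed subspace of $Y_1$ containing $e$, and let $C_0=C\cap Y_0$. Take a dense sequence $\{a_j\}$ in $C_0$ and $\lambda_j\in B$ with $\lambda_j(a_j)=\xi(a_j)$. Put $\mu=\sum_{j\ge1}2^{-j}\lambda_j\in B$. If $c\in C_0$ and $\mu(c)=0$, then $\xi(a_j)=\lambda_j(a_j-c)\le\xi(a_j-c)$ for all $j$. By density $\xi(c)\le0$, so $c=0$. It follows from (W) that $\mu$ is bounded away from zero on the unit vectors of $C_0$. Hence the closed convex set $Q=\{c\in C_0:\mu(c)=1\}$ is bounded.

Let $\psi\in Y_0'$ and $\nu=\psi-(\inf_Q\psi)\mu$, so that $\nu\ge0$ on $C_0$. If $\nu=0$ on $Y_0$, then $\psi$ is constant on $Q$. Otherwise $\nu(e)>0$ and $\nu/\nu(e)\le\xi$ on $Y_0$. By the Hahn–Banach theorem, $\nu/\nu(e)$ then extends to some $\lambda\in B$. A minimizing sequence $\{q_k\}$ for $\psi$ on $Q$ satisfies $\lambda(q_k)\to0$, and its norms are bounded above and away from zero. By (W) it has a weakly convergent subsequence. In both cases $\psi$ attains its infimum on $Q$.

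By James' theorem, $Q$ is weakly compact. So is $[0,1]Q=\{c\in C_0:\mu(c)\le1\}$, which has nonempty interior in $Y_0$. Thus every such $Y_0$ is reflexive. It follows that $Y_1$ and $Y$ are reflexive.

The weak closure $\Sigma$ of the set of unit vectors of $C_1$ is now a weakly compact subset of $C_1$. If $0\in\Sigma$, then $C_1$ contains a normalized basic sequence by the Kadec–Pełczyński theorem. That sequence is weakly null, contrary to the hypothesis. So each $c\in\Sigma$ has $\xi(c)>0$, that is, $\lambda(c)>0$ for some $\lambda\in B$. By weak compactness, a finite sum of elements of $B$ has a positive minimum on $\Sigma$. A multiple $\kappa$ of this sum satisfies $\kappa(c)\ge\|c\|$ on $C_1$ and vanishes on $L$. This proves (C1). □

**Lemma 3.4** *If $Y$ is reflexive and* (C2) *fails, then some problem $(\mathrm P_A)$ is well-posed of type I but not of type II.*

*Proof* Let $c$, $\{\epsilon_n\}$ and $\{y_n\}$ violate (C2). We may assume that $y_n\rightharpoonup y\in C$. Put $a_n=y_n+(\epsilon_n+1/n)e\in\operatorname{int}C$ and
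$$A=\Big\{\alpha c+\tau y+\sum_n\beta_n(a_n-y):\ \alpha,\beta_n\ge0,\ \sum_n\beta_n\le\tau\le1-\alpha\Big\}.$$
The parameter set is convex, and it is compact for coordinatewise convergence. Since $a_n-y\rightharpoonup0$, the parametrization is weakly continuous. So $A$ is convex and weakly compact.

We have $0\in A\subset C$, and therefore $W(A)=A\setminus\operatorname{int}C$. This set is closed and contains $c$. It lies in $\operatorname{conv}\{0,c,y\}$, because a point with some $\beta_n>0$ is interior to $C$. Hence $(\mathrm P_A)$ is type I well-posed. On the other hand, $a_n\in A$ and $a_n\le c+(2\epsilon_n+1/n)e$, while $\{a_n\}$ has no convergent subsequence. □

If $C$ is not a half-space, there exists
$$c\in\partial C\setminus L,\qquad\text{that is,}\qquad\xi(-c)=0<\xi(c).\tag{10}$$
Indeed, $y+\xi(-y)e\in\partial C$ for every $y$. So $\partial C\subset L$ would give $Y=L+Re$ and $C=L+R_+e$.

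**Lemma 3.5** *Let $\dim Y=\infty$ and let $C$ not be a half-space. Then there is an unconstrained problem on a closed subspace of $Y$, with a Lipschitz $C$-convex objective, that is well-posed of type II but not of type III.*

*Proof* Take $c$ as in (10) and $\lambda\in B$ with $\lambda(c)>0$. Let $\{u_n\}$ be a normalized basic sequence in $\ker\lambda$, and consider the continuous seminorm $|y|_e=\max\{\xi(y),\xi(-y)\}$. After passing to a subsequence and changing signs, one of the following holds for all $n$:

(i) $\xi(-u_n)=|u_n|_e\ge\gamma$, where $\gamma>0$ is fixed;

(ii) $|u_n|_e\le2^{-n}$.

Let $X=X_1$ be the closed span of $\{u_n\}$, with $g\equiv1$ and $K=R_+$. Put $h(x)=\sum_n2^{-n}|\theta_n(x)|$ and
$$f(x)=\begin{cases}x+\big(\max\{|x|_e,\gamma\|x\|\}+h(x)\big)e&\text{in case (i)},\\ x+\|x\|c+2h(x)e&\text{in case (ii)}.\end{cases}$$
The map $f$ is Lipschitz and $C$-convex. In case (ii), $|x|_e\le h(x)$. So in both cases there is $\gamma'>0$ such that
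$$f(x)\ge h(x)e,\qquad\lambda(f(x))\ge\gamma'\|x\|,\qquad\forall x\in X.\tag{11}$$

If $\{f(x_k)\}$ converges, then $\{x_k\}$ is bounded by (11). The scalar coefficients of $c$ and $e$ in the definition of $f(x_k)$ then converge along a subsequence, and so does $x_k$. Thus $f(X)$ is closed. Since $f(0)=0$ and $f(x)\in\operatorname{int}C$ for $x\ne0$, we get $V=\{0\}$ and $X^*=\{0\}$.

By (11), $f(x_k)\le\epsilon_ke$ implies $\|x_k\|\le\epsilon_k/\gamma'$, so the problem is type II well-posed. In case (i), $\xi(-f(u_n))=-2^{-n}$. In case (ii), $f(u_n)\le c+3\cdot2^{-n}e$, so $\xi(-f(u_n))\ge-3\cdot2^{-n}$. Hence $\{u_n\}$ is a type III minimizing sequence with no convergent subsequence. □

We can now prove the main result.

**Theorem 3.1** *Let $Y$ be a Banach space and $C\ne Y$ a closed convex cone with nonempty interior. Fix either residual, and let $\mathcal P$ be the class of all regular convex problems (VP) with objective space $(Y,C)$.*

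1. *Well-posedness of types I and II is equivalent for every problem in $\mathcal P$ if and only if* (C1) *and* (C2) *hold.*
2. *Well-posedness of types II and III is equivalent for every problem in $\mathcal P$ if and only if $\dim Y<\infty$ or $C$ is a half-space.*
3. *Well-posedness of types I and III is equivalent for every problem in $\mathcal P$ if and only if $\dim Y<\infty$.*

*Whenever an equivalence fails, it fails for a problem with no functional constraint and a globally Lipschitz, globally $C$-convex objective.*

*Proof* 1. Sufficiency is Proposition 3.2. Conversely, suppose that type I implies type II for all problems $(\mathrm P_A)$. Lemmas 3.2 and 3.3 give (C1), and Lemma 3.4 then gives (C2).

2. If $\dim Y<\infty$, apply Theorem 2.2. If $C$ is a half-space, then $\xi$ is linear and constant on $V$, so the minimizing sequences of types II and III are the same. Lemma 3.5 covers all other cases.

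3. Sufficiency is Theorem 2.2. Let $\dim Y=\infty$. If $C$ is not a half-space, the problem in Lemma 3.5 is well-posed of type I but not of type III. If $C$ is a half-space, then $\dim L=\infty$ and (C1) fails, so part 1 supplies such a problem. □

The proof of part 1 also gives an infinite dimensional counterpart of the compactness criterion of [7].

**Corollary 3.1** *Conditions* (C1) *and* (C2) *hold if and only if $(\mathrm P_A)$ is type II well-posed for every closed convex set $A\subset Y$ with $W(A)$ nonempty and compact.*

A Banach space $F$ is *midpoint locally uniformly rotund* if $\|x\|=1$ and $\|x\pm u_k\|\to1$ imply $u_k\to0$ (see [15, Sect. 5.3]).

**Corollary 3.2** *Let $F$ be a Banach space, $Y=R\times F$ and $C=\{(t,u):t\ge\|u\|\}$. Types I and II are equivalent on $\mathcal P$ if and only if $F$ is reflexive and*
$$\|x\|=1,\quad\|x\pm u_k\|\to1\quad\Longrightarrow\quad\{u_k\}\text{ has a convergent subsequence}.\tag{12}$$
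*For strictly convex $F$, condition (12) is midpoint local uniform rotundity.*

*Proof* Take $e=(1,0)$. Condition (C1) holds exactly when $F$ is reflexive. Applying (C2) to $c=(2,2x)$ and $y_k=(1,x+u_k)$ gives (12).

Conversely, assume (12). The case $c=0$ of (C2) is trivial, so by scaling let $c=(1,x)$ with $\|x\|=1$. If $y_k=(t_k,w_k)$ is as in (C2), then
$$\|w_k\|\le t_k+\epsilon_k,\qquad\|x-w_k\|\le1-t_k+\epsilon_k.$$
We may assume that $t_k\to t\in[0,1]$. For $u_k=w_k-tx$, the triangle inequality gives $\limsup_k\|x\pm u_k\|\le1$. The sum of these two norms is at least $2$, so both tend to $1$. By (12), $\{y_k\}$ has a convergent subsequence.

If $F$ is strictly convex, the only possible cluster point in (12) is $0$. This gives the last assertion. □

**Remark 3** For the second-order cone over an infinite dimensional Hilbert space, types I and II coincide on $\mathcal P$ and type III is strictly stronger. For the cone of nonnegative functions in $C[0,1]$, the three types are distinct.

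The last result of this section shows what happens to the generalized types when regularity is dropped.

**Proposition 3.3** *Let $\rho=d_K\circ g$, and consider all convex problems with objective space $(Y,C)$, regular or not. Types II and III are equivalent for all of them if and only if $C$ is a half-space. For every $(Y,C)$, one of them is well-posed of type I but not of type II.*

*Proof* The half-space case was treated in Theorem 3.1 without using regularity. In both examples below, $K=R_+$ and $g(x)=-\sum_n2^{-n}|x_n|$. Thus $X_0=\{0\}$, $V=\{0\}$, and $\rho$ tends to $0$ along the unit vector basis.

If $C$ is not a half-space, take $X=X_1=\ell_2$ and $f(x)=\|x\|c$ with $c$ as in (10). Since $\xi(f(x))=\xi(c)\|x\|$, the problem is type II well-posed. Since $\xi(-c)=0$, the basis is a type III minimizing sequence.

For arbitrary $C$, take $X=\ell_1$, let $X_1$ be its positive cone, and put $f(x)=-(\sum_nx_n)e$. Since $\|f(x)\|=\|e\|\|x\|$ on $X_1$, the problem is type I well-posed. The basis is a type II minimizing sequence. □

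In particular, the coincidence of the generalized types I and II for scalar problems, stated in [7, Remark 1(4)], needs an additional hypothesis.

## 4 Application to penalty methods

Let $\rho=d_K\circ g$, and consider the penalty functions
$$F_r(x)=f(x)+r\rho(x)^\alpha e,\qquad x\in X_1.$$
The convergence theorem [7, Theorem 4.1] assumes generalized type III well-posedness and a lower bound for some $F_{\bar r}$. For convex problems and $\alpha\ge1$, the lower bound is automatic. If also $\dim Y<\infty$ and Slater's condition holds, then property (T) is enough.

**Theorem 4.1** *Let (VP) be convex and $\alpha\ge1$. Assume one of the following:*

1. *(VP) is type III LP well-posed in the generalized sense;*
2. *$\dim X<\infty$, and $X^*$ is nonempty and compact;*
3. *$\dim Y<\infty$, and Slater's condition and property* (T) *hold.*

*Then there are $\bar r,b>0$ with $F_{\bar r}\ge-be$ on $X_1$. Moreover, let $r_k\to+\infty$ and $0<\epsilon_k\to0$, and let $x_k\in X_1$ satisfy*
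$$F_{r_k}(x)-F_{r_k}(x_k)+\epsilon_ke\notin-\operatorname{int}C,\qquad\forall x\in X_1.\tag{13}$$
*Then $d_{X^*}(x_k)\to0$.*

*Proof* Conditions 2 and 3 each imply condition 1, by Corollary 2.1, Lemma 2.1 and Theorem 2.2.

There is $\eta>0$ such that $\sigma(f(x))\le1$ whenever $x\in X_1$ and $\rho(x)\le\eta$. Otherwise some almost efficient sequence would have $\sigma\circ f>1$ throughout, although it has a cluster point in $X^*$, where $\sigma\circ f=0$. By (3), every such $x$ satisfies $f(x)\ge f(s)-e$ for some $s\in X^*$. Fix $x_0\in X_0$. Since $X^*$ is compact, there is $b>0$ such that $f(x_0)\le be$, and $f(x)\ge-be$ whenever $x\in X_1$ and $\rho(x)\le\eta$.

If $\rho(x)>\eta$, put $\tau=\eta/\rho(x)$. By convexity,
$$-be\le f(x_0+\tau(x-x_0))\le be+\tau f(x).$$
Hence $f(x)\ge-2b\tau^{-1}e\ge-2b(\rho(x)/\eta)^\alpha e$. The lower bound follows with $\bar r=2b\eta^{-\alpha}$.

Taking $x\in X_0$ in (13) and using the lower bound, we find
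$$r_k\rho(x_k)^\alpha-\epsilon_k\le\sigma(f(x_k))\le\xi(f(x_0)-f(x_k))\le2b+\bar r\rho(x_k)^\alpha.$$
As in [7], this gives $\rho(x_k)\to0$. The first inequality then shows that $\{x_k\}$ is almost efficient. So each of its subsequences has a cluster point in $X^*$, and $d_{X^*}(x_k)\to0$. □

**Remark 4** Points satisfying (13) exist as soon as $r_k\ge\bar r$. Indeed, $\xi\circ F_{r_k}$ is then bounded below on $X_1$, and any $\epsilon_k$-minimizer of it satisfies (13).
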